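\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cf}{c_{\mathrm{fr}}}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}

\begin{document}
\title{\textbf{Exact Coupling Limits for Interconnected Systems\\ with Exogenous Gain Scheduling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Pakmehr and Yucelen state that their decentralized adaptive controller tolerates any bounded scheduled interconnection. This paper determines how strong an interconnection any controller can tolerate. Each subsystem has one input, a constant input vector, and a state matrix in a given compact convex set. The schedule is exogenous, and strength is the largest instantaneous norm of the coupling matrix. Firstly, a number $c_*$ is defined from a single subsystem, and a modified decentralized law is shown to tolerate every strength below $c_*$ in networks of any size. Secondly, for every strength above $c_*$, a finite network with a piecewise linear scheduling variable is constructed that no causal controller stabilizes. The controller may be centralized and nonlinear, know the plant, and measure the schedule. Thirdly, identical time-invariant subsystems of order $n$ are studied. Here $c_*$ is the $H_\infty$ state feedback margin, and $2n$ subsystems with infinitely differentiable couplings suffice for the converse. For these subsystems the exact limit is also found when the controller sees the schedule $T$ time units ahead. It rises with $T$ from $c_*$ to the distance to unstabilizability, and these two numbers can differ by a factor exponential in $n$.

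\section{Mathematical Preliminaries}

The Euclidean and Frobenius norms are written $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. The operator norm is $\|\cdot\|$, the $L_2$ norm in time is $\|\cdot\|_2$, and $C$ is a constant that may change between lines. Fix $n\ge2$, a unit vector $b\in\R^n$, the hyperplane $H=b^\perp$, and a nonempty compact convex set $\cS\subset\R^{n\times n}$.

\subsection{Projection Operator}

Let $\mathrm{Proj}_\Gamma$ be the projection of \cite[Section 1.1]{PY}, with gain $\Gamma\succ0$, radius $\theta_{\max}$ and tolerance $\epsilon_\theta$. Only two standard properties are needed.

\begin{lem}[\cite{LGA,PY}]\label{lem:proj}
The ball $|\theta|\le\bar\theta:=\theta_{\max}\sqrt{1+\epsilon_\theta}$ is invariant under $\dot\theta=\mathrm{Proj}_\Gamma(\theta,y)$. If $|\theta^*|\le\theta_{\max}$, then $(\theta-\theta^*)^\T(\Gamma^{-1}\mathrm{Proj}_\Gamma(\theta,y)-y)\le0$.
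\end{lem}

\subsection{Adjoint Trees}

If $w(t)\in H$ and $\dot w+A^\T w=0$, then $w^\T x$ is constant along $\dot x=Ax+bv$ for every input. The following definition measures how nearly this can be achieved by paths that are allowed to branch.

\begin{deff}\label{def:tree}
An adjoint tree is built by finitely many uses of three rules.
\begin{enumerate}
\item The point $0\in H$ is a tree with root $0$.
\item Let $w:[0,\tau]\to H$ be smooth, let $A\in\cS$, and let $w(\tau)$ be the root of a tree. Prefixing the segment $(w,A)$ gives a tree with root $w(0)$.
\item Two trees with roots $w^+$ and $w^-$ can be joined at a fork. The result has root $(w^++w^-)/2$.
\end{enumerate}
Follow a tree from its root, tossing a fair coin at each fork, and write $\E$ for the resulting average. Set
\begin{equation}\label{cstar}
\cI=\E\!\int|w|^2dt,\qquad \cJ=\E\!\int|\dot w+A^\T w|^2dt,\qquad c_*(\cS)=\inf\sqrt{\cJ/\cI},
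\end{equation}
where the integrals run over the segments visited, and the infimum is over trees with $\cI>0$.
\end{deff}

Adding matrices $bK^\T$ to the members of $\cS$ does not change $c_*$, because $b^\T w=0$. By approximation, $\|\dot w+A^\T w\|_2\ge c_*\|w\|_2$ for every $A\in\cS$ and every path $w:[0,\infty)\to H$ with $w,\dot w\in L_2$.

\begin{lem}\label{lem:tree}
A tree with root $w_0$ satisfies $\E\int(\dot ww^\T+w\dot w^\T)dt\preceq-w_0w_0^\T$.
\end{lem}
\begin{proof}
Use induction on the construction. A segment adds $w(\tau)w(\tau)^\T-w(0)w(0)^\T$ to the left side. At a fork, $w_0w_0^\T\preceq\frac12(w^+w^{+\T}+w^-w^{-\T})$.
\end{proof}

\section{Interconnected Linear Parameter Dependent Model}

The decentralized model of \cite[Section 5]{PY} is
\begin{equation}\label{net}
\dot x_k=A_k(t)x_k+bv_k+b_rr_k+h_k,\qquad h_k=\sum_{q\ne k}A_{kq}(t)x_q,\qquad k=1,\dots,N.
\end{equation}
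The input filter used there makes $b$ constant, and we have rescaled $v_k$ so that $|b|=1$. The matrices depend on time through a scheduling variable $\alpha(t)$. Unless stated otherwise, $A_k(t)\in\cS$ for all $k$. Let $\Delta(t)=[A_{kq}(t)]$, with zero diagonal blocks. A \emph{schedule} is a measurable choice of all these matrices, and its \emph{strength} is $\sup_t\|\Delta(t)\|$. Constant bounds $\|A_{kq}(t)\|\le c_{kq}$, as in \cite[Assumption 4]{PY}, give strength at most $\|[c_{kq}]\|$.

\begin{rmk}
The Lyapunov arguments of \cite{PY} treat $\alpha$ as an arbitrary signal, and so do we. The lower bounds below do not impose the relation $\alpha=|y|$ with the plant output that is adopted in the design of \cite{PY}.
\end{rmk}

\begin{deff}\label{def:ctrl}
A controller with preview $T\ge0$ assigns a locally integrable input $v=(v_1,\dots,v_N)$ to each initial state and schedule, in such a way that $v$ on $[0,t)$ depends only on $x(0)$ and the schedule on $[0,t+T)$. It is causal if $T=0$.

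A family of schedules \emph{defeats} a class of controllers if there are $\lambda>0$ and a vector $\omega\ne0$ with the following property. For $r=0$, every controller in the class and every $x(0)$, some schedule in the family gives
\[
|x(t)|\ge e^{\lambda t}|\omega^\T x(0)|\qquad\text{for all }t\ge0.
\]
\end{deff}

Causal controllers include all well-posed feedback laws, whether centralized, nonlinear, adaptive or gain scheduled.

\subsection{Directions That the Input Cannot Affect}

Fix $c,\lambda>0$ and identify a stacked vector with the matrix whose columns are its blocks. For a path $W=[w_1,\dots,w_{N'}]$ with columns in $H$, let $ZW$ have columns $\dot w_k+A_k^\T w_k-\lambda w_k$. Define the \emph{surplus} of $W$ and a rank-one operator by
\[
\varrho[W]=c^2|W|^2-|ZW|^2,\qquad D[W]\xi=-\frac{\langle ZW,\xi\rangle}{|W|^2}\,W.
\]
At any time when $\varrho[W]>0$,
\begin{equation}\label{rankone}
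\|D[W]\|<c,\qquad D[W]^\T W=-ZW.
\end{equation}
An operator $D$ on $N'$ subsystems may have nonzero diagonal blocks. Its \emph{double} is the network with $N=2N'$, $A_{k+N'}=A_k$ and $\Delta=\left[\begin{smallmatrix}0&D\\D&0\end{smallmatrix}\right]$. This has the form (\ref{net}), and $\|\Delta\|=\|D\|$.

\begin{lem}\label{lem:pair}
In the double of $D$ with $r=0$, put $\bar x_k=x_k+x_{k+N'}$. On any interval where $W$ is smooth and $D^\T W=-ZW$, every input gives $\frac{d}{dt}\langle W,\bar x\rangle=\lambda\langle W,\bar x\rangle$.
\end{lem}
\begin{proof}
We have $\dot{\bar x}_k=A_k\bar x_k+b(v_k+v_{k+N'})+(D\bar x)_k$. Since $b^\T w_k=0$, the derivative equals $\langle ZW+\lambda W+D^\T W,\bar x\rangle$.
\end{proof}

\section{Coupling Limits for Gain Scheduled Systems -- Part I: Decentralized Control up to the Limit}

\subsection{Introduction}

Decentralized adaptive control can overcome matched interconnections of any size \cite{GS}. For unmatched ones, sufficient conditions are given by M-matrix tests \cite{Io} and by linear matrix inequalities that maximize the admissible coupling \cite{SS}. The proof of \cite[Theorem 5]{PY} uses a test of the first kind. With local Lyapunov pairs $(P_k,Q_k)$, it needs
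\begin{equation}\label{test}
\rho\left(\left[\frac{2\lambda_{\max}(P_k)}{\lambda_{\min}(Q_k)}\,c_{kq}\right]\right)<1,
\end{equation}
where $\rho$ is the spectral radius.

This section replaces the margin $\lambda_{\min}(Q_k)/(2\lambda_{\max}(P_k))$ by $c_*$. Three known techniques are used: optimization over martingales to obtain a convex function \cite{Bu}, conjugate Lyapunov functions \cite{GTHL}, and robust backstepping \cite{FK}. The design is given first and is then applied to the engine data of \cite{PY}.

\subsection{Control Design and Stability Analysis}

\begin{lem}\label{lem:storage}
Let $0<c<c_*(\cS)$. There are a locally Lipschitz function $\cV$ with $C^{-1}|e|^2\le\cV(e)\le C|e|^2$, a Lipschitz function $\sigma$ with $\sigma(0)=0$, and $\kappa\ge0$, such that
\begin{equation}\label{diss}
\dot\cV\le-|e|^2+c^{-2}|h|^2+2\sigma(e)\big(v+\kappa\sigma(e)\big)
\end{equation}
almost everywhere along every solution of $\dot e=A(t)e+bv+h$ with $A(t)\in\cS$.
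\end{lem}

\begin{proof}
\emph{Step 1: a convex function on $H$.} Let $U(w)$ be the infimum of $\cJ-c_*^2\cI$ over trees with root $w$. Then $U\ge0$ by (\ref{cstar}), and a straight segment to $0$ gives $U(w)\le C|w|^2$. Scaling gives $U(sw)=s^2U(w)$. Forks make $U$ midpoint convex, and hence convex.

Let $2p\in H$ be a subgradient of $U$ at $w$. The bounds on $U$ give $|p|\le C|w|$. For $\nu\in H$ and $A\in\cS$, prefix a straight segment of velocity $\nu$ and duration $\tau$. This gives
\[
-2\tau p^\T\nu\le U(w-\tau\nu)-U(w)\le\tau\big(|\nu+A^\T w|^2-c_*^2|w|^2\big)+O(\tau^2).
\]
Divide by $\tau$, let $\tau\to0$, and take $\nu=-p-(I-bb^\T)A^\T w$. The result is
\begin{equation}\label{HJ}
2w^\T Ap+|p|^2-(w^\T Ab)^2+c_*^2|w|^2\le0\qquad\text{for all }A\in\cS.
\end{equation}

\emph{Step 2: a virtual control.} Fix $c_1\in(c,c_*)$ and a small $\epsilon>0$. For $z\in H$ put
\[
V(z)=\max_{w\in H}\big(2z^\T w-U(w)-\epsilon|w|^2\big).
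\]
This is comparable to $|z|^2$. By strong convexity the maximizer $w=w(z)$ is unique and Lipschitz, and $\nabla V=2w$. It is homogeneous of degree one. Moreover $z=p+\epsilon w$ with $p$ as in Step 1, so $w\ne0$ when $z\ne0$. Define
\[
\Psi(z,u,A)=2w^\T A(z+bu)+|z|^2+u^2+c_1^2|w|^2 .
\]
By (\ref{HJ}), $\min_u\Psi\le(c_1^2-c_*^2+C\epsilon)|w|^2$, which is negative for $z\ne0$ and small $\epsilon$.

Since $\Psi$ is convex in $u$ and affine in $A$, the minimax theorem gives, for each $z\ne0$, one $u$ with $\max_{A\in\cS}\Psi<0$. The set of such $u$ is convex, and each of them also works near $z$. A partition of unity therefore gives a smooth selection $u=\phi(z)$ on the unit sphere of $H$. Its positively homogeneous extension is Lipschitz. By compactness, $\Psi(z,\phi(z),A)\le-\delta|z|^2$ for some $\delta>0$.

\emph{Step 3: backstepping.} Write $e=z+bu$ with $z\in H$, and set $\sigma=u-\phi(z)$ and $\cV=V(z)+\sigma^2$. Almost everywhere,
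\begin{align*}
\dot V&=2w^\T(Ae+h)\le\Psi(z,u,A)-|e|^2+c_1^{-2}|h|^2,\\
\Psi(z,u,A)&\le-\delta|z|^2+C|\sigma|(|z|+|\sigma|),\\
|\dot\sigma-v|&\le C(|z|+|\sigma|+|h|).
\end{align*}
For large $\kappa$, Young's inequality bounds $C|\sigma|(|z|+|\sigma|+|h|)$ by $\delta|z|^2+(c^{-2}-c_1^{-2})|h|^2+2\kappa\sigma^2$. This proves (\ref{diss}).
\end{proof}

For tracking, the reference models are $\dot x_{m,k}=A_{m,k}(t)x_{m,k}+b_rr_k$, and $e_k=x_k-x_{m,k}$. The next assumption collects the matching and boundedness hypotheses of \cite{PY}.

\begin{ass}\label{ass:ref}
We have $A_{m,k}=A_k+bK_k^{*\T}$, where $K_k^*$ is Lipschitz in time, $|K_k^*|\le\theta_{\max}$ and $|\dot K_k^*|\le d$. Also $|x_m(t)|\le x_{\max}$ for all $t$.
\end{ass}

The subsystems may have different compact convex sets $\cS_k$. Given $0<c_k<c_*(\cS_k)$, apply Lemma \ref{lem:storage} to $\cS_k+\{bK^\T:|K|\le\theta_{\max}\}$, which has the same value of $c_*$. Call the result $(\cV_k,\sigma_k,\kappa_k)$. The adaptive controller is
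\begin{equation}\label{law}
v_k=\hat K_k^\T x_k-\kappa_k\sigma_k(e_k),\qquad \dot{\hat K}_k=\mathrm{Proj}_{\Gamma_k}\big(\hat K_k,-x_k\sigma_k(e_k)\big),\qquad|\hat K_k(0)|\le\bar\theta .
\end{equation}
The law of \cite{PY} has this form with $\sigma_k(e)=b^\T P_ke$ and $\kappa_k=0$.

\begin{thm}\label{thm:upper}
Let $A_k(t)\in\cS_k$. Suppose there are weights $\pi_k>0$ and $\vartheta\in(0,1)$ such that, for all times and states,
\begin{equation}\label{sg}
\sum_k\pi_kc_k^{-2}|h_k|^2\le\vartheta^2\sum_k\pi_k|x_k|^2 .
\end{equation}
\begin{enumerate}
\item[(i)] For $r=0$, the feedback $v_k=-\kappa_k\sigma_k(x_k)$ makes (\ref{net}) exponentially stable.
\item[(ii)] Under Assumption \ref{ass:ref}, the controller (\ref{law}) gives bounded solutions, and
\[
\limsup_{t\to\infty}|e(t)|^2\le C\Big(\vartheta^2x_{\max}^2+(1+d)\sum_k\|\Gamma_k^{-1}\|\Big).
\]
Here $C$ depends only on the functions $\cV_k$, the weights, $\bar\theta$ and a lower bound on $1-\vartheta$.
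\end{enumerate}
\end{thm}

\begin{proof}
Write $|x|_\pi^2=\sum\pi_k|x_k|^2$. For (i), (\ref{diss}) and (\ref{sg}) give $\frac d{dt}\sum\pi_k\cV_k(x_k)\le-(1-\vartheta^2)|x|_\pi^2$.

For (ii), put $\tilde K_k=\hat K_k-K_k^*$, so that $\dot e_k=A_{m,k}e_k+b(\tilde K_k^\T x_k-\kappa_k\sigma_k)+h_k$. Let
\[
\mathbf V=\sum_k\pi_k\big(\cV_k(e_k)+\tilde K_k^\T\Gamma_k^{-1}\tilde K_k\big).
\]
By Lemma \ref{lem:proj}, $|\tilde K_k|\le2\bar\theta$ and the adaptive law absorbs the term $2\sigma_k\tilde K_k^\T x_k$ in (\ref{diss}). Since $|x|_\pi^2\le|e|_\pi^2/\vartheta+|x_m|_\pi^2/(1-\vartheta)$,
\[
\dot{\mathbf V}\le-(1-\vartheta)|e|_\pi^2+\frac{\vartheta^2}{1-\vartheta}|x_m|_\pi^2+4\bar\theta d\sum_k\pi_k\|\Gamma_k^{-1}\|.
\]
Also $C^{-1}|e|^2\le\mathbf V\le C|e|^2+C\sum\|\Gamma_k^{-1}\|$. The comparison lemma completes the proof.
\end{proof}

\begin{rmk}\label{rmk:sg}
If all $\cS_k=\cS$ and the strength is at most $c<c_*$, then (\ref{sg}) holds with $\pi_k=1$ and a common $c_k\in(c,c_*)$. The design is then independent of $N$. With constant bounds $c_{kq}$, it suffices that $\rho([c_{kq}/c_*(\cS_k)])<1$. Indeed, a nonnegative matrix of spectral radius below one has norm below one after a positive diagonal similarity, which supplies the weights.
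\end{rmk}

\subsection{Turboshaft Engine Example}\label{sec:engine}

Each engine subsystem of \cite{PY} has a spool speed with $\dot x^p=ax^p+\beta u$, and a filtered input $u$. Its leaky integrator is a stable controller state and can be omitted when testing stabilizability. Thus $n=2$ and $w$ is scalar. Let $\cS_k$ be the convex hull of the three published operating points.

At idle, $(a_0,\beta_0)$ is $(-0.38,0.7)$ for the core and $(-0.34,-0.0024)$ for the propeller. In each subsystem, all three points satisfy $aa_0+\beta\beta_0\ge\gamma^2:=a_0^2+\beta_0^2$. Hence
\[
w\,\big\langle(\dot w+aw,\ \beta w),(a_0,\beta_0)\big\rangle\ge a_0w\dot w+\gamma^2w^2 .
\]
Lemma \ref{lem:tree} and the Cauchy--Schwarz inequality give $\cJ\ge\gamma^2\cI$. Slowly decaying exponentials at idle approach equality. So $c_*=\gamma$, which is about $0.796$ for the core and $0.340$ for the propeller.

The published matrices give coupling bounds $0.1$ and $\sqrt{0.45}$. The spectral radius in Remark \ref{rmk:sg} is therefore below $0.5$. With the published $P_k$ and $Q_k$, the left side of (\ref{test}) exceeds $15$.

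\subsection{Conclusions}

Local feedback tolerates every strength below $c_*$, without a common quadratic Lyapunov function. The resulting test certifies the three-point engine model, which the published tuning does not certify through (\ref{test}).

\section{Coupling Limits for Gain Scheduled Systems -- Part II: A Bound for All Causal Controllers}

\subsection{Introduction}

Against unknown \emph{dynamic} perturbations of a time-invariant plant, nonlinear control does not improve on the $H_\infty$ margin \cite{PT,SP}. Such converse theorems allow perturbations with memory and do not carry over to memoryless ones; see the discussion in \cite{CL}. For memoryless time-varying parameters, nonlinear feedback can succeed where linear feedback fails \cite{BM}. Blanchini \cite{Bl} showed, under a convexity assumption, that scheduling a state feedback on arbitrarily fast parameters does not enlarge the class of stabilizable plants. That equivalence does not locate the limit.

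The couplings in (\ref{net}) are memoryless, and the controller may measure them. This section shows that $c_*$ is nevertheless the exact limit. Many subsystems run through one adjoint tree at staggered times, which turns an integral inequality into a pointwise one. Related ideas are the use of time shifts in \cite{MT} and of martingales as multipliers for causality in \cite{RW}. The construction is followed by an engine example.

\subsection{Instability Analysis}

\begin{thm}\label{thm:lower}
Let $c>c_*(\cS)$. There are a finite $N$, a compact interval $\Omega$, and Lipschitz functions $A_k(\alpha)\in\cS$ and $\Delta(\alpha)$ on $\Omega$, with $\|\Delta(\alpha)\|\le c$, for which a family of scheduling signals defeats all causal controllers. These signals have $\dot\alpha=1$ except for jumps on a fixed periodic grid. The controller may know the matrix functions and measure $\alpha$.
\end{thm}

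\begin{proof}
\emph{Step 1: one group.} Take a tree with $\cJ<c^2\cI$. Join it with its negative, so that the root is $0$. Pad the branches with zero segments so that all have the same duration $T_0$. Neither operation changes $\cI$ or $\cJ$.

Suppose each branch has at most $f$ forks. Send a group of $2^f$ subsystems through the tree, dividing those that reach a fork into two equal halves. Subsystem $k$ takes $w_k(t)$ and $A_k(t)$ from its current segment. At time $T_0$ all the $w_k$ are zero, and the group starts again.

The surplus $\varrho_0(t)$ of the group is periodic and piecewise continuous. It does not depend on which half takes which branch. For $\lambda=0$ its integral over a period is $2^f(c^2\cI-\cJ)>0$. Fix $\lambda>0$ so small that this integral remains positive.

\emph{Step 2: staggered groups.} Use $L$ groups with phases $jT_0/L$, $0\le j<L$, and let $W$ collect all their columns. Then
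\[
\varrho[W](t)=\sum_{j=0}^{L-1}\varrho_0(t+jT_0/L).
\]
After multiplication by $T_0/L$ this is a Riemann sum for $\int_0^{T_0}\varrho_0$. For large $L$ it is therefore bounded below by a positive constant, uniformly in $t$. Thus $|W|$ is bounded above and away from zero. Take the double of $D[W]$. By (\ref{rankone}) its strength is at most $c$. By Lemma \ref{lem:pair}, $\Lambda=\langle W,\bar x\rangle$ satisfies $\dot\Lambda=\lambda\Lambda$ between forks.

\emph{Step 3: the choice at a fork.} Fix the positions of the subsystems at time $0$, so that $\Lambda(0)$ is a fixed nonzero linear function of $x(0)$. Consider a later fork from $w$ to $w\pm\xi$, with halves $\mathcal G_1$ and $\mathcal G_2$. The two ways of assigning halves to branches change $\Lambda$ by
\[
\pm\,\xi^\T\Big(\sum_{k\in\mathcal G_1}\bar x_k-\sum_{k\in\mathcal G_2}\bar x_k\Big).
\]
By causality, the state at this instant is the same for both choices. Choose the one whose jump is zero or has the sign of $\Lambda(0)$. Simultaneous forks are handled in succession, and there are finitely many forks per period. Hence $|\Lambda(t)|\ge e^{\lambda t}|\Lambda(0)|$. Since $|\Lambda|\le C|x|$, this is the required growth.

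\emph{Step 4: a scalar scheduling variable.} Divide a period into finitely many intervals on which no subsystem changes segment. On each there are finitely many possible placements of the subsystems. Each placement gives a smooth arc $t\mapsto(A_1,\dots,A_N,\Delta)$. Lay these arcs on disjoint closed subintervals of $\Omega$ and interpolate linearly across the gaps. The constraints on $A_k$ and $\Delta$ are convex, so they still hold. Every schedule above is now generated by a signal $\alpha$ of the stated form. Its values before a fork do not depend on the choice made there.
\end{proof}

\subsection{Turboshaft Engine Example}

For the engine core, a constant coupling already shows the limit. Take two cores at idle, with $r=0$, and add $(\lambda-a_0)x_q^p-\beta_0u_q$ to $\dot x_k^p$, where $\{k,q\}=\{1,2\}$. For every input,
\[
\tfrac d{dt}(x_1^p+x_2^p)=\lambda(x_1^p+x_2^p).
\]
The strength tends to the value $c_*$ of Section \ref{sec:engine} as $\lambda\downarrow0$. With the filter and integrator of \cite{PY} and integral gain $-0.2$, the local reference models are Hurwitz and Assumptions 4--6 of \cite{PY} hold. So \cite[Theorem 5]{PY} needs a smallness hypothesis, however $\alpha$ is generated. In particular, (\ref{test}) cannot always be met by choosing $Q_k$.

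\subsection{Conclusions}

By Theorems \ref{thm:upper} and \ref{thm:lower}, $c_*(\cS)$ is the exact limit on the strength that causal control can tolerate in networks of all sizes. Centralization, knowledge of the plant and measurement of the schedule do not raise it.

\section{Coupling Limits for Gain Scheduled Systems -- Part III: Smooth Schedules and Preview}

\subsection{Introduction}

The schedules of Part II jump, and the networks may be large. One might expect a higher limit when the couplings are smooth, the network is small, or the schedule is announced in advance. This section treats these questions for $\cS=\{A\}$. Only the couplings are scheduled, and the controller is given $\Delta$ itself.

Two classical margins appear. One is the quadratic stabilizability margin, which is an $H_\infty$ optimum \cite{KPZ}. The other is the distance to unstabilizability, in the spirit of \cite{Ei}:
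\[
\cf=\inf\{|(A^\T-\mu I)w|:\ \mathrm{Re}\,\mu\ge0,\ w\in\mathbb C^n,\ b^\T w=0,\ |w|=1\}.
\]
By the Hautus test, every frozen network with $\|\Delta\|<\cf$ is stabilizable. For discrete-time switched systems with finitely many modes, control with preview is characterized in \cite{ELD} by a sequence of semidefinite programs.

We find the exact limit for each preview length and show that it joins these two margins. The controller is a Gramian receding horizon law \cite{KP}, with a possibly indefinite terminal weight obtained as in \cite{Wi}. We then reduce the network to $2n$ subsystems and give an example.

\subsection{The Limit with Preview}

\begin{deff}
For $T>0$, let $c_T$ be the infimum of those $c>0$ for which there is a Lipschitz matrix path $W$ on $[-T,\infty)$, with finitely many columns in $H$, bounded support and $W(0)\ne0$, such that
\begin{align}
|\dot W+A^\T W|&\le c|W|\quad\text{a.e. on }[-T,0],\label{ca}\\
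\int_0^\infty|\dot W+A^\T W|^2dt&<c^2\int_0^\infty|W|^2dt.\label{cb}
\end{align}
\end{deff}

The number $c_T$ is nondecreasing in $T$, and $c_*\le c_T\le\cf$. The first inequality follows from (\ref{cb}). For the second, take the real and imaginary parts of $e^{-\mu t}w$ as columns, with $\mathrm{Re}\,\mu>0$, and cut off at a late time. We also use a consequence of Plancherel's theorem. If $W$ is Lipschitz and compactly supported on $\R$, with columns in $H$, then
\begin{equation}\label{planch}
\|\dot W+(A^\T-\beta I)W\|_2\ge\cf\|W\|_2\qquad\text{for all }\beta\ge0.
\end{equation}

\begin{lem}\label{lem:X}
Let $0<c<c_1\le\cf$. Let $U(w_0)$ be the infimum of $\int_0^\infty(|\dot w+A^\T w|^2-c_1^2|w|^2)dt$ over Lipschitz paths in $H$ with bounded support and $w(0)=w_0$. There is a symmetric $X\in\R^{n\times n}$ with $w^\T Xw>U(w)$ on $H\setminus\{0\}$ and, for all large $\kappa$,
\begin{equation}\label{ric}
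AX+XA^\T+X^2+c^2I\prec\kappa bb^\T .
\end{equation}
If $c_1\le c_*$, then $X$ can be taken positive definite.
\end{lem}

\begin{proof}
A straight path gives $U(w)\le C|w|^2$. Prefixing a straight path from $0$ and using (\ref{planch}) gives $U(w)\ge-C|w|^2$. Taking sums and differences of paths shows that $U$ obeys the parallelogram law. Hence $U(w)=w^\T X_0w$ for a symmetric operator $X_0$ on $H$.

The argument for (\ref{HJ}) applies with the gradient in place of a subgradient. It gives (\ref{HJ}) with $p=X_0w$ and with $c_1$ for $c_*$. For small $\delta>0$, the inequality is strict on $H\setminus\{0\}$ with $p=(X_0+\delta I)w$ and with $c$ for $c_1$.

Choose a symmetric $X$ with $Xw=(X_0+\delta I)w-bb^\T A^\T w$ for $w\in H$. This leaves $b^\T Xb$ free. The strict inequality says that the left side of (\ref{ric}) is negative definite on $H$, which implies (\ref{ric}) for large $\kappa$. If $c_1\le c_*$, then $X_0\succeq0$, and a large value of $b^\T Xb$ makes $X\succ0$.
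\end{proof}

\begin{thm}\label{thm:preview}
Let $\cS=\{A\}$, $r=0$ and $T>0$.
\begin{enumerate}
\item[(i)] If $0<c<c_T$, then for every $N$ a centralized linear state feedback with preview $T$ makes (\ref{net}) exponentially stable, uniformly over all schedules of strength at most $c$.
\item[(ii)] If $c>c_T$, then for some finite $N$ a family of $C^\infty$ schedules of strength at most $c$ defeats all controllers with preview $T$. Each derivative of $\Delta$ is bounded uniformly over time and over the family.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
Take $c_1\in(c,c_T)$ and $X$ from Lemma \ref{lem:X}. Put $\cA=I\otimes A+\Delta$, $\mathbf B=I\otimes b$ and $\mathbf X=I\otimes X$, and let $\Phi$ be the transition matrix of $\cA$. With preview $T$ the controller can compute
\[
R(t)=\Phi(t,t+T)\mathbf X\Phi(t,t+T)^\T+\kappa\int_t^{t+T}\Phi(t,s)\mathbf B\mathbf B^\T\Phi(t,s)^\T ds .
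\]
We claim that $R(t)\succeq I/\kappa$ for all schedules and times, once $\kappa$ is large. Suppose not. The paths $s\mapsto\Phi(t,s)^\T\xi$ solve $\dot W=-\cA^\T W$. After a time shift we obtain $\kappa_i\to\infty$ and paths $W_i$ in $\R^{n\times N}$ that satisfy (\ref{ca}), $|W_i(-T)|=1$, and
\[
\langle W_i(0),XW_i(0)\rangle+\kappa_i\int_{-T}^0|b^\T W_i|^2dt<1/\kappa_i .
\]
These paths are uniformly Lipschitz and bounded away from zero, by Gronwall's inequality. A subsequence converges uniformly to a path $W$. Condition (\ref{ca}) passes to the limit, as is seen by integrating over subintervals. The limit has columns in $H$, and satisfies $W(0)\ne0$ and $\langle W(0),XW(0)\rangle\le0$. Therefore $\sum_kU(w_k(0))<0$. So $W$ has a continuation satisfying (\ref{cb}) with $c_1$, which contradicts $c_1<c_T$. This proves the claim.

Since $\Delta\mathbf X+\mathbf X\Delta^\T\preceq\mathbf X^2+c^2I$, (\ref{ric}) shows that $F=\kappa\mathbf B\mathbf B^\T-\cA\mathbf X-\mathbf X\cA^\T$ is uniformly positive definite. Differentiation gives
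\[
\dot R=\cA R+R\cA^\T-\kappa\mathbf B\mathbf B^\T+\Phi(t,t+T)F(t+T)\Phi(t,t+T)^\T .
\]
The feedback $v=-\frac\kappa2\mathbf B^\T R^{-1}x$ thus yields $\frac d{dt}(x^\T R^{-1}x)\le-\epsilon|R^{-1}x|^2$ for some $\epsilon>0$. Both $R$ and $R^{-1}$ are uniformly bounded, so the decay is exponential.
\end{proof}

\begin{proof}[Proof of (ii)]
Each new direction is shielded from the input for time $T$ before it is added to $W$. The controller then learns its sign too late to act on it.

\emph{Step 1: a smooth profile.} Take a path $W$ satisfying (\ref{ca}) and (\ref{cb}) for some number smaller than $c$. It does not vanish on $[-T,0]$. For small $\delta>0$, replace it by $W\big(T(t-2\delta)/(T+4\delta)\big)$, and then mollify on a scale much smaller than $\delta$. Mollification commutes with $\frac d{dt}+A^\T$. For small $\lambda>0$, the resulting $C^\infty$ path $\Xi$ has bounded support, and its surplus $\varrho_0=\varrho[\Xi]$ satisfies
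\[
\varrho_0>0\ \text{ on }[-T-\delta,\delta],\qquad\int_0^\infty\varrho_0\,dt>0 .
\]
Choose $\tau\le\delta/2$ so small that the Riemann sums satisfy
\begin{equation}\label{riem}
\sum_{i\ge1}\varrho_0(s+i\tau)>0\qquad\text{for }|s|\le\tau .
\end{equation}
Choose an integer $\ell$ with $T+\tau\le\ell\tau\le T+\delta$.

\emph{Step 2: the schedules.} Suppose $\Xi$ vanishes after time $T_1$. Use $L>\ell+1+T_1/\tau$ blocks of columns, each as wide as $\Xi$. For $i\in\mathbb Z$, let $G_i(t)$ equal $\Xi(t-i\tau)$ in block $i\bmod L$ and zero elsewhere. Take signs $s_i=\pm1$, with $s_i=1$ for $i\le0$. For $|t-j\tau|\le\tau$ define
\[
O_j=\sum_{i<j}s_iG_i,\qquad D_j=D[O_j]+\sum_{i=j}^{j+\ell-1}D[G_i].
\]
The nonzero $G_i$ appearing here occupy distinct blocks. The surplus of $O_j$ is the sum (\ref{riem}) with $s=t-j\tau$, and each of $G_j,\dots,G_{j+\ell-1}$ has positive surplus. By (\ref{rankone}), $\|D_j\|<c$ and
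\begin{equation}\label{span}
D_j^\T W=-ZW\quad\text{for every linear combination $W$ of }O_j,G_j,\dots,G_{j+\ell-1}.
\end{equation}
Let $\chi\ge0$ be $C^\infty$ and supported in $[-2/3,2/3]$, with $\sum_j\chi(t-j)=1$. The schedule is the double of
\begin{equation}\label{blend}
D(t)=\sum_j\chi(t/\tau-j)D_j(t).
\end{equation}
Its strength is at most $c$. Up to time shifts only finitely many functions $D_j$ occur, so the derivative bounds are uniform. The schedule on $[0,j\tau+\tau/3)$ depends only on the signs $s_i$ with $i<j$.

\emph{Step 3: the signs.} On $[j\tau,(j+1)\tau)$ put $W=O_{j+1}=O_j+s_jG_j$. Only $D_j$ and $D_{j+1}$ contribute to (\ref{blend}) there, and (\ref{span}) applies to both. By Lemma \ref{lem:pair}, $\Lambda=\langle W,\bar x\rangle$ satisfies $\dot\Lambda=\lambda\Lambda$, apart from a jump $s_j\langle G_j,\bar x\rangle$ at each time $j\tau$, $j\ge1$.

Let $t_j=\max\{0,j\tau-T\}$. On $[t_j,j\tau]$ only $D_{j-\ell+1},\dots,D_j$ contribute, and each contains $D[G_j]$. By (\ref{span}) and Lemma \ref{lem:pair}, no input changes the sign of $\langle G_j,\bar x\rangle$ on this interval. With preview $T$, the state $x(t_j)$ is determined by $x(0)$ and the signs $s_i$ with $i<j$. We can therefore choose $s_j$ inductively so that every jump is zero or has the sign of $\Lambda(0)$. Then $|\Lambda(t)|\ge e^{\lambda t}|\Lambda(0)|$. Since $W$ is bounded and $W(0)$ is fixed and nonzero, the proof is complete.
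\end{proof}

\subsection{Small Networks and the Two Classical Margins}

\begin{thm}\label{thm:small}
Let $\cS=\{A\}$, with $(A,b)$ stabilizable.
\begin{enumerate}
\item[(i)] $c_*$ is the supremum of those $c$ for which (\ref{ric}) holds for some $X\succ0$ and $\kappa>0$. In particular $c_*>0$.
\item[(ii)] If $c>c_*$ and $N=2n$, a family of $C^\infty$ schedules of strength at most $c$, with each derivative uniformly bounded, defeats all causal controllers. It also defeats all controllers with a sufficiently short preview.
\item[(iii)] $c_T\to c_*$ as $T\to0$, and $c_T\to\cf$ as $T\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Lemma \ref{lem:X} gives feasibility for $c<c_*$. Conversely, let $X\succ0$ satisfy (\ref{ric}). With $P=X^{-1}$ and $A_m=A-\frac\kappa2bb^\T P$,
\begin{equation}\label{brl}
PA_m+A_m^\T P\prec-I-c^2P^2 .
\end{equation}
So $v_k=-\frac\kappa2b^\T Px_k$ stabilizes every network of strength at most $c$, and $c\le c_*$ by Theorem \ref{thm:lower}. Stabilizability gives $X\succ0$ with $AX+XA^\T\prec\kappa bb^\T$. Scaling $X$ and $\kappa$ down gives (\ref{ric}) for small $c$.

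(ii) We first replace a tree by a single exponential path. Take a tree with $\cJ<c^2\cI$, and let $Y=\E\int ww^\T dt$. All segments lie in the range $H_0\subset H$ of $Y$. Define $M_0$ on $H_0$ by $M_0Y=-\E\int\dot ww^\T dt$. Then $\E\int(\dot w+M_0w)w^\T dt=0$, so
\[
\mathrm{trace}\big((A^\T-M_0)Y(A^\T-M_0)^\T\big)\le\cJ<c^2\,\mathrm{trace}\,Y .
\]
Put $M=M_0+\lambda I$. For small $\lambda>0$, the strict trace inequality persists with $A^\T-M-\lambda I$ in place of $A^\T-M_0$. By Lemma \ref{lem:tree}, $\Sigma=MY+YM^\T$ is positive definite on $H_0$. Hence $-M$ is Hurwitz and $Y=\int_0^\infty e^{-Mt}\Sigma e^{-M^\T t}dt$.

Write $\Sigma$ as a sum of terms $w_0w_0^\T$. For at least one of them, the surplus $\varrho_0$ of $\Xi(t)=e^{-Mt}w_0$ has positive integral over $[0,\infty)$. The function $t\mapsto\int_t^\infty\varrho_0$ starts positive and tends to zero. At some time it is therefore positive with negative derivative. Move the time origin there. For small $\tau$, we now have $\varrho_0>0$ on $[-\tau,\tau]$, and (\ref{riem}) holds.

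Next we fit the previous construction into $n$ columns. Choose an $n\times n$ solution $O_1$ of $\dot O=-MO$, with columns in $H_0$, such that
\begin{equation}\label{gram}
O_j(t)O_j(t)^\T=\sum_{i<j}\Xi(t-i\tau)\Xi(t-i\tau)^\T
\end{equation}
holds for $j=1$. It suffices to match the two sides at $t=0$. Given $O_j$, its kernel is independent of time, and is nontrivial because $\dim H_0<n$. Choose a unit vector $u_j$ in this kernel and set
\[
G_j=\Xi(t-j\tau)u_j^\T,\qquad O_{j+1}=O_j+s_jG_j,\qquad D_j=D[O_j]+D[G_j]\qquad(j\ge1).
\]
Also put $D_0=D[O_1]$ on $[0,\tau]$. Since $O_ju_j=0$, (\ref{gram}) holds for all $j$.

We have $ZO_j=(A^\T-M-\lambda I)O_j$. The surplus of $O_j$ thus depends only on (\ref{gram}), and is again the sum (\ref{riem}). The two terms of $D_j$ act on the subspace $\{\xi:\xi u_j=0\}$ and on its orthogonal complement. Hence $\|D_j\|<c$, and (\ref{span}) holds with $\ell=1$ for $j\ge1$.

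Define $D$ by (\ref{blend}). Its double has $2n$ subsystems. The derivative bounds are uniform because $O_j$ and $G_j$ solve a fixed linear equation and, for $|t-j\tau|\le\tau$, have norms bounded above and away from zero. As before, $\dot\Lambda=\lambda\Lambda$ apart from the jumps $s_j\langle G_j,\bar x\rangle$. With preview at most $\tau/3$, the state $x(j\tau)$ does not depend on $s_j$ or on later signs. Choosing $s_j$ at that time gives $|\Lambda(t)|\ge e^{\lambda t}|\Lambda(0)|$.

(iii) Part (ii) and Theorem \ref{thm:preview}(i) give $c_{\tau/3}\le c$. This proves the first limit.

For the second, let $c<\cf$ and let $W$ satisfy (\ref{ca}) and (\ref{cb}). We show that $T$ is bounded. Shift time so that $W$ starts at $0$, and normalize $|W(0)|=1$. Prefix a straight path from zero and apply (\ref{planch}) with $\beta=0$. This gives $(\cf^2-c^2)\int_0^\infty|W|^2dt\le C$.

Put $\eta=(\cf-c)/2$ and $E(\beta,t)^2=\int_0^te^{2\beta s}|W(s)|^2ds$. For $t\le T$, let $\psi(s)=e^{\eta\min\{s,t-s\}}-1$ on $[0,t]$, and let $\psi=0$ elsewhere. Then $|\dot\psi|\le\eta(\psi+1)$ on $[0,t]$. Applying (\ref{planch}) to $\tilde W=e^{\beta s}\psi W$ gives
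\[
\cf\|\tilde W\|_2\le(c+\eta)\|\tilde W\|_2+\eta E(\beta,t).
\]
So $\|\tilde W\|_2\le E(\beta,t)$, and therefore $E(\beta+\eta,t/2)\le2E(\beta,t)$. Fix an integer $j$ with $j\eta\ge\|A\|+c$. Gronwall's inequality gives $e^{j\eta s}|W(s)|\ge1$ on $[0,T]$. Hence
\[
2^{-j}T\le E(j\eta,2^{-j}T)^2\le4^jE(0,T)^2\le4^jC/(\cf^2-c^2).
\]
It follows that $c_T\ge c$ for all large $T$.
\end{proof}

\begin{rmk}
By (\ref{brl}), inequality (\ref{diss}) holds for the matrix $A_m$ with $\cV=e^\T Pe$, $\sigma=b^\T Pe$ and no damping term. So when $\cS=\{A\}$, the unmodified adaptive law of \cite{PY} reaches every strength below $c_*$. One uses this $A_m$ as reference model, $Q_k=I+c^2P^2$, and a projection ball containing the ideal gain, which is now a full state gain.
\end{rmk}

\begin{rmk}
The network in Theorem \ref{thm:small}(ii) obeys the constant bounds $c_{kq}=c$ between its two halves and $c_{kq}=0$ otherwise. This matrix has spectral radius $nc$. With Remark \ref{rmk:sg}, the best causal limit on $\rho([c_{kq}])$ for $\cS=\{A\}$ therefore lies in $[c_*,nc_*]$. Its exact value is not determined here.
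\end{rmk}

\subsection{Unstable Chain Example}

Let $n\ge3$ and $m=n-2$. Take $A=aI+J$, where $a\ge1$ and $J$ is the upper shift, and let $b$ be the last coordinate vector. Write $c_0=c_*$. We show that, for some $\gamma_n>0$ and all $0\le T\le1$,
\begin{equation}\label{chain}
\gamma_n\max\{T,1/a\}^m\le c_T\le\max\{T,1/a\}^m,\qquad\cf\ge\sin(\pi/n).
\end{equation}

\emph{Frozen margin.} For a complex unit vector $w$ with $w_n=0$, we have $|J^\T w|=1$. Also $|w^*J^\T w|\le\cos(\pi/n)$, since the path graph on $n-1$ vertices has largest eigenvalue $2\cos(\pi/n)$. So for every complex $\mu$,
\[
|J^\T w-\mu w|^2\ge1+|\mu|^2-2|\mu|\cos(\pi/n)\ge\sin^2(\pi/n).
\]

\emph{Upper bound.} Let $w$ have components $w_i=e^{-at}(-t)^{i-1}/(i-1)!$ for $i<n$, and $w_n=0$. Then $\zeta:=\dot w+A^\T w=w_{n-1}b$. Thus $|\zeta|\le|t|^m|w|$ for all $t$, and
\[
\int_0^\infty|\zeta|^2dt=\binom{2m}{m}(2a)^{-2m-1}<\frac{a^{-2m}}{2a}\le a^{-2m}\int_0^\infty|w|^2dt .
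\]
A late cutoff gives (\ref{ca}) and (\ref{cb}) with $c=\max\{T,1/a\}^m$.

\emph{Lower bound.} For $\theta\ge1$, substitute $w_i(t)=\theta^{1-i}\bar w_i(\theta t)$ in an arbitrary path. This replaces $a$ by $a/\theta$, and at corresponding times $|w|\le|\bar w|$ and $|\zeta|\ge\theta^{-m}|\bar\zeta|$. Taking $\theta=a$ shows that $c_*$ is at least $a^{-m}$ times its positive value at $a=1$.

For $T>0$, multiply the path in (\ref{ca}) by $e^{at}$, which removes $a$, and take $\theta=1/T$. On paths $[-1,0]\to H$, the operator $\frac d{dt}+J^\T$ is injective. By compactness of the Sobolev embedding it is bounded below in $L_2$ by a constant $\gamma_n>0$. Summing over columns gives $c_T\ge\gamma_nT^m$. This proves (\ref{chain}).

\emph{The test (\ref{test}).} Let $A_m=A+bK^\T$ and $PA_m+A_m^\T P\preceq-Q$, with $P,Q\succ0$. Let $\dot x=A_mx$ start at the first coordinate vector. With the path $w$ from the upper bound, $\frac d{dt}w^\T x=\zeta^\T x$, so $1\le\|\zeta\|_2\|x\|_2$. Since $\|x\|_2^2\le\lambda_{\max}(P)/\lambda_{\min}(Q)$,
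\[
\frac{\lambda_{\min}(Q)}{2\lambda_{\max}(P)}\le\tfrac14a^{-2m-1}
\]
for every reference model and every $Q$.

For third-order subsystems and large $a$, the test of \cite{PY} thus certifies couplings of order at most $a^{-3}$. The true causal limit has order $a^{-1}$, while every frozen network of strength below $\sqrt3/2$ is stabilizable. For $a=2$ and growing $n$, the causal limit is at most $2^{2-n}$, while the frozen margin is at least $2/n$.

\subsection{Conclusions}

For identical time-invariant subsystems, no causal controller exceeds the $H_\infty$ margin, already with $2n$ subsystems and smooth measured couplings. Preview of length $T$ changes the limit to exactly $c_T$, which approaches the frozen margin as $T$ grows. The theorems leave open a strength exactly equal to the limit. The derivative bounds on the defeating schedules depend on $A$, $b$, $c$ and $T$, so the limit under a prescribed small scheduling rate also remains open.

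\end{document}
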